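\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TM}{\mathfrak{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fa}{\mathsf{a}}
\newcommand{\fb}{\mathsf{b}}
\newcommand{\fc}{\mathsf{c}}
\newcommand{\fp}{\mathsf{p}}
\newcommand{\fm}{\mathsf{m}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Capacity--Distortion Function of Memoryless Bi-Static ISAC Is Uncomputable\\ When the Radar Does Not Know the Message}
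\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks
\maketitle

\begin{abstract}
The paper studies integrated sensing and communication (ISAC) over finite memoryless channels with a bi-static radar that knows the codebook but not the transmitted message. Two results are proved. The first is a strong converse: the rate--distortion region is the same for all decoding error probabilities $\epsilon$ and excess-distortion probabilities $\delta$ with $\epsilon+\delta<1$. The second and main result is that no algorithm, given the channel, approximates the capacity--distortion function to within any fixed number of bits. This remains true when the state is a single uniform bit, distortion is the bit-error rate, and the communication channel is less noisy than the radar channel. The input and output alphabets are finite but vary with the instance. Consequently, the problem has no single-letter or finite-letter solution with computable cardinality bounds, and superposition coding over blocks of any computable length can be arbitrarily far from optimal. The proof reduces from the undecidability theorem of Bowen, Chapman, and Vidick. Its main tool is a pair of binary-input channels whose comparison detects whether two code bits are copies of one another.
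\end{abstract}

\section{Introduction}
In integrated sensing and communication (ISAC), one waveform carries data to a receiver and illuminates the environment for a radar. The basic information-theoretic question is how much rate must be given up to reach a prescribed sensing accuracy.

For memoryless channels the answer is known whenever the radar has access to the transmitted waveform. The capacity--distortion function is then a single-letter optimization over the input distribution \cite{KCK,AKWC}. Ahmadipour, Wigger, and Shamai \cite{AWS} considered a bi-static radar that is close enough to the transmitter (Tx) to know its inputs. They showed that the same formula applies for all error and excess-distortion probabilities whose sum is below one, so that the two tasks interact only through the types of the codewords. A strong converse with feedback was later given in \cite{SW}.

A radar at a remote site does not know the message, and the data then act as interference that it may partly decode. Jiao \emph{et al.} \cite{Jiao} gave a multi-letter expression for this model, together with single-letter inner and outer bounds. They proved that superposition coding is optimal when the radar channel is a degraded version of the communication channel. Logarithmic loss was treated in \cite{Chen}, vector channels in \cite{Peng}, and numerical methods for degraded channels in \cite{JiaoAB}. These works leave the general problem open. A natural next case is that of a communication channel that is \emph{less noisy} than the radar channel, because superposition coding achieves the capacity region of every such two-receiver broadcast channel \cite{KM}.

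In this paper, we take the rate--distortion model of \cite{AWS} and remove the link that gives the inputs to the radar. We show that the strong converse survives (Theorem~\ref{thm:strong}), but that the capacity--distortion function becomes uncomputable, even up to an additive constant (Theorem~\ref{thm:main}). This happens already for less noisy channels with a uniform binary state and Hamming distortion. The general problem therefore has no solution of the usual kind, with finitely many letters and bounded auxiliary alphabets (Corollary~\ref{cor}).

To prove the second result, we interpolate between the radar's observation and that of the communication receiver (Rx). The sensing task is chosen to cancel the first-order term of the interpolation. What remains is a sum over \emph{pairs} of code bits, and we design the two channels so that this sum favors codes in which certain rows of bits are signed permutations of other rows. The best tradeoff then depends on whether there exist signed permutations, of any size, that satisfy given trace conditions. This is undecidable by a theorem of Bowen, Chapman, and Vidick \cite{BCV}, which strengthens $\mathsf{MIP}^*=\mathsf{RE}$ \cite{JNVWY} and which we use as a black box.

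Undecidability is known for network coding \cite{Li}, and recent preprints establish uncomputability for quantum capacity \cite{Quantum} and for Gaussian networks \cite{Gaussian}. The closest of these in method is \cite{Quantum}. It also starts from \cite{BCV}, lets the channel uses be the points that are permuted, and extracts a matching of bits from a difference of entropies. Here the difference must come from two classical channels ordered by the less noisy relation, and Lemma~\ref{lem:kernel} supplies such channels. The second-derivative formula for Poisson observations that we use appears in the work of Kireeva and Mourrat \cite{KiMo}, who showed that the resulting quadratic form can be indefinite. The monotonicity in \eqref{eq:omega} is a form of the $\chi^2$ characterization of the less noisy order \cite{MP}. Our strong converse combines the expurgation step of \cite{AWS} with the blowing-up lemma \cite{AGK,Marton} and a sampling argument. For a strong converse for broadcast channels that likewise needs no capacity formula, see \cite{KK}.

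\textit{Notation:} Logarithms are natural and rates are in nats. A \emph{bit} takes values in $\{\pm1\}$. We write $X^n$ for $(X_1,\ldots,X_n)$ and \emph{pmf} for probability mass function. A \emph{signed permutation matrix} has exactly one nonzero entry, equal to $\pm1$, in each row and each column. The symbol $\tr$ denotes the trace divided by the dimension, and $\|\cdot\|_F$ the unnormalized Frobenius norm. A channel $P_{Y|X}$ is \emph{less noisy} than $P_{Z|X}$ if $I(U;Y)\ge I(U;Z)$ for every pmf $P_{UX}$.

\section{Memoryless State and a Radar Without Access to the Inputs}\label{sec:model}

All alphabets are finite. The message $M$ is uniform on $\{1,\ldots,\lceil e^{nR}\rceil\}$, where $R\ge0$, and the state sequence $S^n$ is i.i.d.\ with pmf $P_S$ and independent of $M$. The Tx sends $X^n=\phi^{(n)}(M)$ over the memoryless channel $P_{YZ|XS}$. The Rx and the radar form
\begin{equation}
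\hat M=g^{(n)}(Y^n)\qquad\text{and}\qquad \hat S^n=h^{(n)}(Z^n).
\end{equation}
The only difference from \cite{AWS} is that $h^{(n)}$ does not take $X^n$ as an argument. For a distortion function $d$ with values in $[0,d_{\max}]$, let $\dist(\hat s^n,s^n)=\frac1n\sum_i d(\hat s_i,s_i)$.

\begin{definition}
A pair $(R,D)$ is $(\epsilon,\delta)$-achievable if some sequence $\{(\phi^{(n)},g^{(n)},h^{(n)})\}$ of rate $R$ satisfies
\begin{equation}
\varlimsup_{n\to\infty}\Pr[\hat M\ne M]\le\epsilon,\qquad
\varlimsup_{n\to\infty}\Pr[\dist(\hat S^n,S^n)>D]\le\delta .
\end{equation}
The closure of the set of these pairs is $\cR_{\epsilon,\delta}$.
\end{definition}

Let $\cR$ be the closure of the set of pairs $(R,D)$ for which some $N$, some pmf $P_{X^N}$, and some estimator $h$ satisfy
\begin{equation}\label{eq:multi}
0\le R\le \tfrac1N I(X^N;Y^N),\qquad D\ge\E\big[\dist(h(Z^N),S^N)\big].
\end{equation}
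Concatenating independent blocks shows that $\cR$ is convex. The \emph{capacity--distortion function} is $C(D)=\max\{R\colon(R,D)\in\cR\}$. When $Y$ includes $S$, or when $P_{Y|XS}$ does not depend on $S$, this is the function studied in \cite[Theorem~1]{Jiao} under vanishing error probability and expected distortion.

\begin{theorem}\label{thm:strong}
If $\epsilon,\delta\ge0$ and $\epsilon+\delta<1$, then $\cR_{\epsilon,\delta}=\cR$.
\end{theorem}
\begin{IEEEproof}
Draw a random codebook with i.i.d.\ blocks of pmf $P_{X^N}$ and apply $h$ block by block. After an arbitrarily small back-off in \eqref{eq:multi}, the channel coding theorem and the law of large numbers show that the sum of the error and excess-distortion probabilities vanishes on average over the codebook. Thus $\cR\subseteq\cR_{0,0}$. The reverse inclusion is shown in Section~\ref{sec:strong}.
\end{IEEEproof}

We shall also need superposition coding, applied to $N$ channel uses at a time.

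\begin{lemma}[{From \cite[Theorem~3]{Jiao}}]\label{lem:sup}
Suppose that $P_{Y|XS}$ does not depend on $S$. For every pmf $P_{UX^N}$ and every estimator $h$, the region $\cR$ contains the pair
\begin{equation}\label{eq:sup}
R=\tfrac1N\min\big\{I(U;Z^N)+I(X^N;Y^N|U),\;I(X^N;Y^N)\big\},\qquad D=\E\big[\dist(h(U,Z^N),S^N)\big].
\end{equation}
\end{lemma}

\subsection{Strong Converse Proof}\label{sec:strong}
Take a sequence of codes that $(\epsilon,\delta)$-achieves $(R,D)$, write $x^n(m)$ for the codewords, and fix $\gamma>0$.

\medskip
\textbf{Expurgation:} Choose $0<\eta<1-\epsilon-\delta$. Let $\mathcal M_1$ be the set of messages $m$ for which both $\Pr[\hat M=m|M=m]$ and $\Pr[\dist(\hat S^n,S^n)\le D|M=m]$ are at least $\eta$. By Markov's inequality, the fraction of messages in $\mathcal M_1$ is bounded away from zero for large $n$.

Let $\bar d(x,z,\hat s)=\E[d(\hat s,S)|X=x,Z=z]$, with value $0$ if $P_{Z|X}(z|x)=0$, and let $\bar d_n$ be its average over $n$ positions. Given $(X^n,Z^n)$ the states are independent. By Hoeffding's inequality, for large $n$ and all $m\in\mathcal M_1$,
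\begin{equation}\label{eq:dbar}
\Pr\big[\bar d_n\big(x^n(m),Z^n,h^{(n)}(Z^n)\big)\le D+\gamma\,\big|\,M=m\big]\ge\eta/2 .
\end{equation}

\textbf{Lists:} Let $\mathcal L(y^n)$ be the set of values of $g^{(n)}$ on the Hamming ball of radius $n^{2/3}$ around $y^n$, and define $\mathcal H(z^n)$ in the same way from $h^{(n)}$. Both lists have size $\exp(O(n^{2/3}\log n))$. By the blowing-up lemma \cite{Marton}, if a set has probability at least $\eta/2$ under a product measure, then its $n^{2/3}$-neighborhood has probability $1-o(1)$, uniformly in the set and the measure. Changing $n^{2/3}$ symbols of its second argument changes $\bar d_n$ by $o(1)$. So, uniformly over $m\in\mathcal M_1$, with probability $1-o(1)$ given $M=m$,
\begin{equation}\label{eq:lists}
m\in\mathcal L(Y^n)\qquad\text{and}\qquad\min_{\hat s^n\in\mathcal H(Z^n)}\bar d_n(x^n(m),Z^n,\hat s^n)\le D+2\gamma .
\end{equation}

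\textbf{Selection from the List:} Draw $k=\lceil n^{3/4}\rceil$ positions independently and uniformly. Select the member of $\mathcal H(Z^n)$ that minimizes the average of $\bar d(x_i(m),Z_i,\hat s_i)$ over these positions, breaking ties by a fixed order. By Hoeffding's inequality and the union bound, with probability $1-o(1)$ the sample average is within $\gamma$ of $\bar d_n$ for every member of the list. The selected sequence thus has $\bar d_n\le D+4\gamma$, except with probability $o(1)$.

Fix positions for which this failure probability, averaged over $\mathcal M_1$, is $o(1)$. Keep the better half of $\mathcal M_1$, and within it the largest class of messages whose codewords agree on the sampled positions. At least $e^{nR-o(n)}$ messages remain, and for them the selection rule is one and the same function of $Z^n$. Let $M$ be uniform on these messages. The expected distortion is then at most $D+4\gamma+o(1)$, and Fano's inequality for the list $\mathcal L$ gives $I(X^n;Y^n)\ge nR-o(n)$. Hence $(R,D+4\gamma)\in\cR$. Letting $\gamma\downarrow0$ proves Theorem~\ref{thm:strong}.

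\section{Bit-Error Rate as a Sensing Measure}\label{sec:main}

Let $\mathfrak C$ be the class of finite channels $P_{YZ|XS}$ with rational transition probabilities such that $S$ is a uniform bit, $P_{Y|XS}$ does not depend on $S$, and $P_{Y|X}$ is less noisy than $P_{Z|X}$. In this section $d$ is the Hamming distortion. An \emph{instance} is a channel in $\mathfrak C$ together with a rational $D$ that is strictly larger than the least achievable distortion.

\begin{theorem}\label{thm:main}
There is an algorithm that takes a Turing machine $\TM$ and an integer $b\ge1$, and outputs an instance and a rational $R$ such that
\begin{equation}
C(D)\ge R+b\quad\text{if $\TM$ halts},\qquad\qquad C(D)\le R\quad\text{if $\TM$ does not halt}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Sections~\ref{sec:tools}--\ref{sec:channel}.
\end{IEEEproof}

By Theorem~\ref{thm:strong}, the same holds for the largest rate in $\cR_{\epsilon,\delta}$ at distortion $D$, whenever $\epsilon+\delta<1$.

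Call a function of the instance \emph{approximable from above} if an algorithm, given the instance, lists rationals whose infimum is the value of the function. Every computable function has this property. So does the maximum of a computable continuous function, such as an expression in entropies and expected distortions, over pmfs on alphabets of computable size subject to finitely many non-strict constraints of the same form. To see this, cover the simplex by finer and finer cells, and discard the cells that provably violate a constraint.

\begin{corollary}\label{cor}
No function that is approximable from above stays within a constant of $C(D)$ on all instances. In particular, if $N$ is any computable function of the instance, the best $N$-letter superposition rate \eqref{eq:sup} at distortion $D$ falls short of $C(D)$ by an unbounded amount.
\end{corollary}
\begin{IEEEproof}
Suppose that $|\bar C-C|\le a$ for an integer $a$, and apply Theorem~\ref{thm:main} with $b=2a+2$. Then $\TM$ does not halt if and only if $\bar C<R+a+1$. If $\bar C$ were approximable from above, the non-halting machines could be enumerated, which is impossible. For the second claim, $|\mathcal U|\le|\cX|^N+1$ suffices in \eqref{eq:sup} by \cite[Theorem~3]{Jiao}.
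\end{IEEEproof}

\subsection{Two Auxiliary Lemmas}\label{sec:tools}
Let $\Pi=(\Pi_g)_{g\in\mathcal G}$ be a family of signed permutation matrices of a common size, indexed by a finite set $\mathcal G$. For a word $w=g_1\cdots g_r$ let $\Pi_w=\Pi_{g_1}\cdots\Pi_{g_r}$, and let $\Pi_\emptyset$ be the identity. Appendix~\ref{app:trace} derives the next lemma from \cite{BCV}.

\begin{lemma}\label{lem:trace}
From $\TM$ one can compute $\mathcal G$, a finite set $\cW$ of words, and rationals $(c_w)_{w\in\cW}$ such that $\val(\Pi):=\sum_{w}c_w\tr\Pi_w$ has the following properties. If $\TM$ halts, then $\val(\Pi)=1$ for some $\Pi$. Otherwise, $\val(\Pi)\le1/2$ for every $\Pi$ of every size.
\end{lemma}

For $|\theta|<1$, a \emph{$\theta$-look} at a bit $B$ is a bit $W$ with $\Pr[W=w|B]=(1+w\theta B)/2$. Different looks use independent noise. If $\E B=m$, then $H(W)=\log2-\kappa(\theta m)$, where
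\begin{equation}
\kappa(u)=\tfrac12(1+u)\log(1+u)+\tfrac12(1-u)\log(1-u),\qquad\kappa''(u)=\frac1{1-u^2}.
\end{equation}
For a pair of bits $(B,B')$ write
\begin{equation}
m=\E B,\quad m'=\E B',\quad\rho=\E[BB'],\quad K=\rho-mm',
\end{equation}
and let $\iota(\theta,\theta')$ be the mutual information between a $\theta$-look at $B$ and a $\theta'$-look at $B'$. A \emph{test measure} is a signed measure with rational weights on finitely many rational points of $(0,1)$. For test measures $\Delta,\Delta'$ define
\begin{equation}
T_\Delta(m)=\int\kappa(\theta m)\,\Delta(d\theta),\qquad
J_{\Delta,\Delta'}(B,B')=\iint\iota(\theta,\theta')\,\Delta(d\theta)\Delta'(d\theta').
\end{equation}
Finally, for an even integer $\nu\ge2$ let
\begin{equation}
e_\nu(B,B')=\rho^\nu\exp(-\nu|m|-\nu|m'|).
\end{equation}
For large $\nu$, this is a soft indicator that the two bits are unbiased and equal up to a fixed sign. The next lemma is proved in Appendix~\ref{app:kernel}.

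\begin{lemma}\label{lem:kernel}
Given an integer $k$ and a rational $\eta\in(0,1)$, one can compute test measures $\Delta_0,\ldots,\Delta_k$ and nonempty finite sets $\mathcal N_1,\ldots,\mathcal N_k$ of even integers, all at least $1/\eta$, with the following property. Let $E_0=2$, and for $\ell\ge1$ let $E_\ell$ be the average of $e_\nu$ over $\nu\in\mathcal N_\ell$. Then for all $0\le\ell,\ell'\le k$, all $m\in[-1,1]$, and all joint pmfs of $(B,B')$,
\begin{align}
\big|T''_{\Delta_\ell}(m)-2\cdot\mathbf 1\{\ell=0\}\big|&\le\eta,\label{eq:kerT}\\
\big|J_{\Delta_\ell,\Delta_{\ell'}}(B,B')-\mathbf 1\{\ell=\ell'\}\,K^2E_\ell(B,B')\big|&\le\eta K^2.\label{eq:kerJ}
\end{align}
\end{lemma}

The error in \eqref{eq:kerJ} is proportional to $K^2$ and uniform in the marginals. This allows us to sum it over all pairs of bits of an arbitrary code.

\subsection{The Input Alphabet and a Pairwise Test}\label{sec:test}
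In this subsection, the constants in $O(\cdot)$ depend only on the output of Lemma~\ref{lem:trace} and are computable from it. By adding words with coefficient zero, we assume that $\cW$ contains $\emptyset$ and all suffixes of its words.

\medskip
\textbf{Input Alphabet:} We use a finite set $\cF$ of names of bits, called \emph{features}. These are $\fa_w$ for $w\in\cW$, the feature $\fb$, the features $\fb_g$ for $g\in\mathcal G$, and $\fc_w,\fc'_w,\fp_w,\fp'_w,\fm_w,\fm'_w$ for each nonempty $w\in\cW$. An assignment of bits to the features is \emph{valid} if, for every $w=gv\in\cW$ with first letter $g$,
\begin{equation}\label{eq:valid}
\begin{aligned}
\fp_w&=\fa_v\,\fb\,\fc_w, &\qquad \fm_w&=\tfrac12(\fa_v+\fb+\fc_w-\fp_w),\\
\fp'_w&=\fa_w\,\fb_g\,\fc'_w, &\qquad \fm'_w&=\tfrac12(\fa_w+\fb_g+\fc'_w-\fp'_w).
\end{aligned}
\end{equation}
Thus $\fm_w$ and $\fm'_w$ are majorities of three bits. The \emph{roots} are the features $\fa_\emptyset$, $\fb$, $\fc_w$, $\fp_w$, and they form the set $\cF_0$. The \emph{links} are the pairs
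\begin{equation}
(\fa_\emptyset,\fa_w),\quad(\fb,\fb_g),\quad(\fc_w,\fc'_w),\quad(\fp_w,\fp'_w),\quad(\fm_w,\fm'_w),\qquad w\ne\emptyset,\ g\in\mathcal G.
\end{equation}
We list them as $(f_\ell,f'_\ell)$, $\ell=1,\ldots,k$.

An input symbol $x\in\cX$ consists of a valid assignment $(x_f)_{f\in\cF}$ and an arbitrary \emph{mask} $(\xi_f)_{f\in\cF}\in\{\pm1\}^{\cF}$. Its \emph{transmitted bits} are the products $\xi_fx_f$. Put $\Theta(x)=\sum_wc_w\,x_{\fa_\emptyset}x_{\fa_w}$.

Let $Q$ be a pmf on $\cX^n$. For $u=(i,f)$, denote the feature value, the mask, and the transmitted bit at time $i$ by $X_u$, $\Xi_u$, and $B_u=\Xi_uX_u$. Let $m_u=\E B_u$ and $K_{uu'}=\Cov(B_u,B_{u'})$, where $u'=(j,f')$. Given test measures $(\Delta^f)_{f\in\cF}$, define
\begin{equation}
\cJ(Q)=\frac1n\sum_{u,u'}J_{\Delta^f,\Delta^{f'}}(B_u,B_{u'}),\qquad
\beta(Q)=\frac1n\sum_u\big(m_u^2+\Var\Xi_u\big),\qquad
\vartheta(Q)=\frac1n\sum_i\E\,\Theta(X_i).
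\end{equation}
The first sum includes $u=u'$. We write $X[f]$ for the vector $(X_{i,f})_{i\le n}$ and call it a \emph{row}. The row $B[f]$ is defined likewise.

\medskip
\textbf{Planted Distributions:} Let $\Pi$ be a family of size $N$. Take the rows $X[\fa_\emptyset]$, $X[\fb]$, and $X[\fc_w]$ to consist of independent uniform bits, called \emph{seeds}. Set
\begin{equation}
X[\fa_w]=\Pi_wX[\fa_\emptyset],\qquad X[\fb_g]=\Pi_gX[\fb],\qquad X[\fc'_w]=\Pi_gX[\fc_w]\quad\text{for } w=gv,
\end{equation}
complete the assignment by \eqref{eq:valid}, and fix the masks to arbitrary deterministic values. We call the resulting pmf $Q$ on $\cX^N$ \emph{planted}. It has the following properties.
\begin{itemize}
\item All features are unbiased, so $\beta(Q)=0$. Moreover, $\vartheta(Q)=\val(\Pi)$.
\item The root variables are, up to sign, distinct products of seeds. Hence they are orthonormal.
\item The product and the majority of three bits are odd functions, so $X[\fp'_w]=\Pi_gX[\fp_w]$ and $X[\fm'_w]=\Pi_gX[\fm_w]$. In every link, the second row is therefore a signed permutation of the first.
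\item Call two times \emph{adjacent} if their symbols involve a common seed. Each time is adjacent to $O(1)$ times, whatever the value of $N$.
\end{itemize}

\begin{lemma}\label{lem:test}
From $\TM$ one can compute test measures $(\Delta^f)_{f\in\cF}$ and rationals $J^*$, $\gamma_0>0$, $\Lambda>0$, and $\lambda\in(0,1)$ such that each $T_f:=T_{\Delta^f}$ satisfies $T_f''\ge\lambda$ on $[-1,1]$, and:
\begin{enumerate}
\item[(a)] Every planted pmf $Q$ satisfies $\cJ(Q)-\gamma_0\le J^*-\gamma_0/8$.
\item[(b)] If $\TM$ does not halt, then $\cJ(Q)+\Lambda\beta(Q)-\gamma_0\vartheta(Q)\ge J^*$ for every $n$ and every pmf $Q$ on $\cX^n$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We choose rational parameters in the following order. First, $\gamma\in(0,1/20]$ is small enough for \eqref{eq:sound} below, and $\gamma_0=\gamma/(1+\sum_w|c_w|)$. Thus $\gamma_0|\vartheta|\le\gamma$. Next, $\lambda\le\gamma_0/(12|\cF_0|)$ is small enough for the proof of (a). Then $\eta$ satisfies
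\begin{equation}\label{eq:eta}
(k+1)^2\eta\le\lambda^3,\qquad(1-\gamma)^{1/\eta}\le\gamma\lambda^2 .
\end{equation}
Apply Lemma~\ref{lem:kernel}, let $\nu_{\max}$ be the largest integer in the sets $\mathcal N_\ell$, and put
\begin{equation}
\beta_0=(\gamma/\nu_{\max})^2,\qquad\Lambda=4+\gamma/\beta_0,\qquad J^*=2|\cF_0|-\tfrac34\gamma_0 .
\end{equation}
Let $\lambda_f=1$ for roots and $\lambda_f=\lambda$ for the other features. Let $s_{\ell f}=\mathbf 1\{f=f_\ell\}-\mathbf 1\{f=f'_\ell\}$, and define
\begin{equation}
\Delta^f=\lambda_f\Delta_0+\sum_{\ell=1}^ks_{\ell f}\Delta_\ell .
\end{equation}
By \eqref{eq:kerT}, $T_f''\ge2\lambda-(k+1)\eta\ge\lambda$. Since $(k+1)^2\eta\le\lambda\lambda_f\lambda_{f'}$, inequality \eqref{eq:kerJ} gives
\begin{equation}\label{eq:sandwich}
(2-\lambda)\mathcal K+\sum_{\ell=1}^k\mathcal E_\ell\;\le\;\cJ(Q)\;\le\;(2+\lambda)\mathcal K+\sum_{\ell=1}^k\mathcal E_\ell,
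\end{equation}
where
\begin{equation}
\mathcal K=\frac1n\sum_{u,u'}\lambda_f\lambda_{f'}K_{uu'}^2,\qquad
\mathcal E_\ell=\frac1n\sum_{u,u'}s_{\ell f}s_{\ell f'}K_{uu'}^2E_\ell(B_u,B_{u'}).
\end{equation}
By the Schur product theorem, each matrix $\big(K_{uu'}^2e_\nu(B_u,B_{u'})\big)_{u,u'}$ is positive semidefinite. Hence $\mathcal E_\ell\ge0$. The terms of $\mathcal K$ with $u=u'$ and $f\in\cF_0$ contribute at least $|\cF_0|-2\beta(Q)$, because $K_{uu}^2\ge1-2m_u^2$. Therefore every $Q$ satisfies
\begin{equation}\label{eq:floor}
\cJ(Q)\ge2|\cF_0|-\lambda|\cF_0|-4\beta(Q)\ge 2|\cF_0|-\gamma_0/12-4\beta(Q).
\end{equation}

\textbf{Proof of (a):} The quantity $K^2e_\nu$ is unchanged when either bit is negated. Since linked rows are signed permutations of each other, $\mathcal E_\ell=0$. Pairs of roots contribute $|\cF_0|$ to $\mathcal K$. The other pairs contribute $O(\lambda)$, since bits at non-adjacent times are independent. So $\cJ(Q)\le2|\cF_0|+O(\lambda)$, which is at most $2|\cF_0|+\gamma_0/8$ for small $\lambda$.

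\medskip
\textbf{Proof of (b):} If $\cJ(Q)>2|\cF_0|+\gamma$, the claim follows from $\gamma_0|\vartheta|\le\gamma$. If $\beta(Q)>\beta_0$, it follows from this bound and \eqref{eq:floor}. We may thus assume
\begin{equation}\label{eq:near}
\cJ(Q)\le2|\cF_0|+\gamma,\qquad\beta(Q)\le\beta_0 .
\end{equation}
By \eqref{eq:floor}, it suffices to prove $\vartheta(Q)\le2/3$. Let $\mathbf K_0$ be the covariance matrix of the transmitted root bits. Since $\lambda,\beta_0\le\gamma$, \eqref{eq:sandwich} and \eqref{eq:near} imply
\begin{equation}\label{eq:three}
\|\mathbf K_0-\mathbf I\|_F^2=O(\gamma n),\qquad\mathcal E_\ell=O(\gamma),\qquad\lambda^2\sum_{u,u'}K_{uu'}^2=O(n).
\end{equation}

\emph{Step 1: the roots are nearly orthonormal.} Regard random variables as vectors in $L^2(Q)$, embedded in a Hilbert space of infinite dimension. For two $n$-tuples of vectors, write $y\approx y'$ if $\sum_i\|y_i-y'_i\|^2=O(\gamma n)$. If $\xi_u$ is the more likely value of $\Xi_u$, then $\|B_u-\xi_uX_u\|^2\le2\Var\Xi_u$. So, up to deterministic signs, $B[f]\approx X[f]$, and centering the bits preserves this relation.

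By the polar decomposition, the centered transmitted root bits are at total squared distance $\|\mathbf K_0^{1/2}-\mathbf I\|_F^2\le\|\mathbf K_0-\mathbf I\|_F^2$ from an orthonormal system. Hence there are tuples $o[f]$, $f\in\cF_0$, whose $n|\cF_0|$ entries are orthonormal and which satisfy $X[f]\approx o[f]$.

\emph{Step 2: almost every bit has a partner.} Fix a link $(f,f')=(f_\ell,f'_\ell)$. Since $\mathcal E_\ell=O(\gamma)$, there are $\nu\in\mathcal N_\ell$ and vectors $v_u$ with
\begin{equation}
\langle v_u,v_{u'}\rangle=K_{uu'}^2e_\nu(B_u,B_{u'})\ge0,\qquad\|v-v'\|^2=O(\gamma n),
\end{equation}
where $v=\sum_iv_{i,f}$ and $v'=\sum_jv_{j,f'}$. Call $j$ a \emph{partner} of $i$ if $|\E[B_{i,f}B_{j,f'}]|\ge1-\gamma$. Let $\mathcal I$ be the set of times without a partner, and let $v_{\mathcal I}=\sum_{i\in\mathcal I}v_{i,f}$. By \eqref{eq:eta} and \eqref{eq:three}, $\langle v_{\mathcal I},v'\rangle\le(1-\gamma)^\nu\sum K_{uu'}^2=O(\gamma n)$. All inner products are nonnegative, so
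\begin{equation}
\|v_{\mathcal I}\|^2\le\langle v_{\mathcal I},v\rangle\le\|v_{\mathcal I}\|\,\|v-v'\|+O(\gamma n).
\end{equation}
It follows that $\|v_{\mathcal I}\|^2=O(\gamma n)$. On the other hand, $\|v_u\|^2=(1-m_u^2)^2e^{-2\nu|m_u|}\ge1-4\nu|m_u|$, and so $\|v_{\mathcal I}\|^2\ge|\mathcal I|-4\nu n\sqrt{\beta_0}$. Thus $|\mathcal I|=O(\gamma n)$.

\emph{Step 3: partners define a permutation.} Suppose in addition that $X[f]$ is $\approx$ an orthonormal tuple. Then $B[f]\approx y$ for an orthonormal tuple $y$. Discard the $O(\gamma n)$ times $i$ that lie in $\mathcal I$ or have $\|B_{i,f}-y_i\|>1/4$. Two remaining times $i\ne i'$ cannot share a partner, because $\|y_i\pm y_{i'}\|=\sqrt2>2(1/4+\sqrt{2\gamma})$. Choose one partner for each remaining time and extend this injection to a bijection. We obtain a signed permutation matrix $V$ with
\begin{equation}\label{eq:match}
X[f']\approx VX[f].
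\end{equation}

\emph{Step 4: the permutations multiply correctly.} Apply \eqref{eq:match} to the links whose first member is a root. This gives signed permutation matrices with
\begin{equation}
X[\fa_w]\approx V_w\,o[\fa_\emptyset],\quad X[\fb_g]\approx\Pi_g\,o[\fb],\quad X[\fc'_w]\approx V'_w\,o[\fc_w],\quad X[\fp'_w]\approx V''_w\,o[\fp_w],
\end{equation}
where $V_\emptyset=\mathbf I$. For $w=gv$, the identities \eqref{eq:valid} yield
\begin{align}
X[\fm_w]&\approx\tfrac12\big(V_v\,o[\fa_\emptyset]+o[\fb]+o[\fc_w]-o[\fp_w]\big),\label{eq:maj}\\
X[\fm'_w]&\approx\tfrac12\big(V_w\,o[\fa_\emptyset]+\Pi_g\,o[\fb]+V'_w\,o[\fc_w]-V''_w\,o[\fp_w]\big).
\end{align}
The right side of \eqref{eq:maj} is an orthonormal tuple. Step~3 therefore gives a signed permutation matrix $V$ with $X[\fm'_w]\approx VX[\fm_w]$. Projecting onto the spans of $o[\fa_\emptyset]$ and of $o[\fb]$ shows that $\|V_w-VV_v\|_F^2$ and $\|\Pi_g-V\|_F^2$ are $O(\gamma n)$. By induction on the length of $w$, $\|V_w-\Pi_w\|_F^2=O(\gamma n)$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:trace} now give
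\begin{equation}\label{eq:sound}
\vartheta(Q)=\val(\Pi)+O(\sqrt\gamma)\le\tfrac12+O(\sqrt\gamma)\le\tfrac23
\end{equation}
for small $\gamma$.
\end{IEEEproof}

\subsection{Uncomputability Proof}\label{sec:channel}
Fix the objects of Lemma~\ref{lem:test}. The one remaining parameter is a small rational $p>0$. From now on, the constants in $O(\cdot)$ are computable from $\TM$. They do not depend on $p$, on the blocklength, or on the input pmf.

Each $T_f$ is even and vanishes at $0$, so $T_f(m)\ge\lambda m^2/2$. Put $T_*=\sum_fT_f(1)>0$ and $\Lambda'=2\Lambda/\lambda$.

\medskip
\textbf{Interpolation:} Write $\Delta^f=\mu_f^1-\mu_f^0$ as the difference of its positive and negative parts, and let $\mu_f^t=(1-t)\mu_f^0+t\mu_f^1$ for $t\in[0,1]$. The observation $\mathbf W_t$ consists of independent Poisson numbers of $\theta$-looks at $B_u$, with means $p\mu_f^t(\theta)$, for all $u=(i,f)$ and all atoms $\theta$. Each look is labeled by $(u,\theta)$.

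For an input pmf $P$ on $\cX^n$, let $Q_t$ be the posterior pmf of $X^n$ given $\mathbf W_t$, and define
\begin{equation}
\Phi(t)=\frac1nI(X^n;\mathbf W_t),\qquad
\alpha(t)=\frac1n\sum_u\E\,T_f\big(\E_{Q_t}B_u\big),\qquad
\omega(t)=\frac1n\sum_u\E\,\Var_{Q_t}\Xi_u .
\end{equation}
Let $F$ be a bounded function of the posterior, and let $Q_t^{u,\theta}$ be the posterior after one more $\theta$-look at $B_u$. Differentiating the Poisson weights gives
\begin{equation}\label{eq:poisson}
\frac{d}{dt}\E F(Q_t)=p\sum_u\int\E\big[F(Q_t^{u,\theta})-F(Q_t)\big]\,\Delta^f(d\theta).
\end{equation}
Conditionally on $\mathbf W_t$, and with all moments taken under $Q_t$, the extra look $W$ has the following expected effects.
\begin{itemize}
\item It lowers the entropy of $X^n$ by $I(B_u;W)=\kappa(\theta)-\kappa(\theta m_u)$.
\item It raises $\kappa(\theta'm_{u'})$ by $\iota(\theta,\theta')$, evaluated for $(B_u,B_{u'})$. Indeed, $\log2-\kappa(\theta'm_{u'})$ is the entropy of a $\theta'$-look at $B_{u'}$.
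\item Since $W$ is binary, it lowers the variance of $\Xi_{u'}$ by $\Cov(\Xi_{u'},W)^2/\Var W=\Cov(\Xi_{u'},B_u)^2\,\theta^2\kappa''(\theta m_u)$.
\end{itemize}
Inserting these in \eqref{eq:poisson}, we obtain
\begin{align}
\Phi'(t)&=p\,\big(T_*-\alpha(t)\big),\label{eq:Phi}\\
\alpha'(t)&=p\,\E\,\cJ(Q_t),\label{eq:alpha}\\
\omega'(t)&=-\frac pn\sum_{u,u'}\E\big[\Cov_{Q_t}(\Xi_{u'},B_u)^2\,T_f''(m_u)\big]\le0.\label{eq:omega}
\end{align}

\textbf{The Channel Outputs:} We obtain $Y^n$ from $\mathbf W_1$, and a first radar output $\tilde Z^n$ from $\mathbf W_0$, by truncating separately for each $u$. For $t\in\{0,1\}$, let $q$ be the total mass of $p\mu_f^t$. If there are at most two looks at $B_u$, they are delivered with probability $e^q(1-q+q^2/2-q^3/6)$, which lies in $[0,1]$ for small $p$. In all other cases an erasure symbol is delivered. Each transmitted bit thus passes through its own finite symmetric channel with rational transition probabilities.

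Erasures are independent of the input and have probability $O(p^3)$. Given the truncated output and the values of the erased bits $B_u$, the observation $\mathbf W_t$ is independent of $X^n$. Hence
\begin{equation}\label{eq:trunc}
\tfrac1nI(X^n;Y^n)=\Phi(1)+O(p^3),\qquad\tfrac1nI(X^n;\tilde Z^n)=\Phi(0)+O(p^3).
\end{equation}
Let $C_Z$ be the capacity of $P_{\tilde Z|X}$. It is attained by independent uniform transmitted bits.

For one transmitted bit of mean $m$, consider the mutual information to its component of $Y$ minus that to its component of $\tilde Z$. The second derivative of this difference in $m$ is $-pT_f''(m)+O(p^2)$, which is negative for small $p$. By Jensen's inequality, the first component channel is less noisy than the second. The relation extends to products: replace one component at a time, conditioning on the other outputs. So $P_{Y|X}$ is less noisy than $P_{\tilde Z|X}$, and the same holds for any number of channel uses.

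\medskip
\textbf{The Sensing Task:} For a pmf $\pi$ on $\cX$, define
\begin{equation}
\psi(\pi)=(1-\Lambda'p)\sum_fT_f(\E_\pi B_f)-\Lambda'p\sum_f\big(1-(\E_\pi\Xi_f)^2\big)+\frac{p\gamma_0}2\,\E_\pi\Theta .
\end{equation}
For $p<1/\Lambda'$, this is a sum of convex functions, each of a single expectation. A continuous convex function of $m$ on a compact interval is uniformly approximated by an affine function plus a nonnegative combination of terms $|m-m_0|$. An affine function of $\pi$ equals $|\E_\pi r|$ minus a constant, for a suitable $r\ge0$. We can therefore compute functions $r_1,\ldots,r_{a_0}\colon\cX\to[-1,1]\cap\mathbb Q$ and rationals $D_0$ and $d_0>0$ such that, for all $\pi$,
\begin{equation}\label{eq:approx}
\Big|\frac1{a_0}\sum_{a=1}^{a_0}\frac{1-|\E_\pi r_a|}2-\big(D_0-d_0\psi(\pi)\big)\Big|\le d_0p^2 .
\end{equation}
At each use, the channel draws $A$ uniformly from $\{1,\ldots,a_0\}$ and, with fresh noise, a bit $V$ of conditional mean $r_A(X)$. The radar output is
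\begin{equation}
Z=(\tilde Z,\;A,\;S\cdot V).
\end{equation}
The products $S_iV_i$ are uniform and independent of $(X^n,\tilde Z^n,A^n,V^n)$. The last two components of $Z$ thus carry no information about the input, and the channel belongs to $\mathfrak C$.

Guessing $S_i$ is equivalent to guessing $V_i$. Given $Z^n$, the least error probability is $(1-|\E_{\pi_i}r_{A_i}|)/2$, where $\pi_i$ is the posterior pmf of $X_i$ given $\tilde Z^n$. Define the \emph{score} of a distortion $D$ as $s(D)=(D_0-D)/d_0$. By \eqref{eq:approx}, the least expected distortion $D_P$ under the input pmf $P$ satisfies
\begin{equation}\label{eq:score}
\Big|s(D_P)-\frac1n\sum_i\E\,\psi(\pi_i)\Big|\le p^2 .
\end{equation}
We shall compare $R+p\,s(D)$ with
\begin{equation}
\Gamma=C_Z+pT_*-\tfrac12J^*p^2 .
\end{equation}

\textbf{Converse When $\TM$ Does Not Halt:} Fix $n$ and $P$. Since $\psi$ is convex and $\tilde Z^n$ is a degraded version of $\mathbf W_0$, \eqref{eq:score} gives
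\begin{equation}
s(D_P)\le(1-\Lambda'p)\alpha(0)-\Lambda'p\,\omega(0)+\tfrac12p\gamma_0\vartheta(P)+p^2 .
\end{equation}
By \eqref{eq:Phi} and \eqref{eq:trunc},
\begin{equation}
\tfrac1nI(X^n;Y^n)\le C_Z+pT_*-p\int_0^1\alpha(t)\,dt+O(p^3).
\end{equation}
By \eqref{eq:alpha}, $\int_0^1\alpha(t)\,dt-\alpha(0)=p\int_0^1(1-t)\,\E\cJ(Q_t)\,dt$. Combining these three relations,
\begin{equation}\label{eq:comb}
\tfrac1nI(X^n;Y^n)+p\,s(D_P)\le C_Z+pT_*-p^2\,\Omega+O(p^3),
\end{equation}
where
\begin{equation}
\Omega=\Lambda'\int_0^1\alpha(t)\,dt+\Lambda'\omega(0)+(1-\Lambda'p)\int_0^1(1-t)\,\E\cJ(Q_t)\,dt-\tfrac12\gamma_0\vartheta(P).
\end{equation}
Now $\E\,\vartheta(Q_t)=\vartheta(P)$. Moreover, $\E\,\beta(Q_t)\le\frac2\lambda\alpha(t)+\omega(0)$ by \eqref{eq:omega} and $T_f(m)\ge\lambda m^2/2$. Since $\alpha,\omega,\beta\ge0$ and $\vartheta=O(1)$,
\begin{equation}
\Omega\ge(1-\Lambda'p)\int_0^1(1-t)\,\E\big[\cJ(Q_t)+\Lambda\beta(Q_t)-\gamma_0\vartheta(Q_t)\big]dt-O(p)\ge\tfrac12J^*-O(p).
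\end{equation}
The last step applies Lemma~\ref{lem:test}(b) to each realization of $Q_t$. By \eqref{eq:comb} and the definition of $\cR$,
\begin{equation}\label{eq:no}
R+p\,s(D)\le\Gamma+O(p^3)\qquad\text{for all }(R,D)\in\cR .
\end{equation}

\textbf{Achievability When $\TM$ Halts:} Let $\Pi$ satisfy $\val(\Pi)=1$, let $N$ be its size, and let $P$ be a planted pmf for $\Pi$. For $t\in\{0,1\}$ put
\begin{equation}
\alpha_t=\frac1N\sum_{u,u'}J_{\mu_f^t,\Delta^{f'}}(B_u,B_{u'}),
\end{equation}
evaluated under $P$. These numbers do not depend on the masks. They are $O(1)$, and $\alpha_1-\alpha_0=\cJ(P)$. We claim that, uniformly in $N$ and $t$,
\begin{equation}\label{eq:local}
\alpha(t)=p\big((1-t)\alpha_0+t\alpha_1\big)+O(p^2).
\end{equation}

To see this, fix $u'=(j,f')$ and measure distances in the adjacency graph. With probability $1-O(p^2)$, at most one look falls within distance two of $j$. If no look falls within distance one, the posterior of $X_j$ is its prior, and the contribution of $u'$ is $T_{f'}(0)=0$. Suppose instead that the only look within distance two is a $\theta$-look at $B_u$, where $u=(i,f)$ and $i$ is within distance one of $j$. This event has probability $p\mu_f^t(\theta)+O(p^2)$. All other looks then involve seeds different from those of $X_i$ and $X_j$, so the posterior of $X_j$ depends on this one look only. The expected contribution of $u'$ is $\int\iota(\theta,\theta')\Delta^{f'}(d\theta')$. Summing over the $O(1)$ choices of $(u,\theta)$ proves \eqref{eq:local}. The same computation applies with $\tilde Z^N$ in place of $\mathbf W_0$, because an erasure within distance two of $j$ has probability $O(p^3)$.

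Apply Lemma~\ref{lem:sup} with $U$ the collection of all masks, drawn uniformly and independently of the seeds. The transmitted bits are then independent and uniform, so $I(X^N;Z^N)=NC_Z$. By the less noisy property, the minimum in \eqref{eq:sup} is attained by its first term, which equals $NC_Z+I(X^N;Y^N|U)-I(X^N;Z^N|U)$. Given $U$, the input pmf is planted. From \eqref{eq:Phi}, \eqref{eq:trunc}, \eqref{eq:score}, and \eqref{eq:local} we obtain a pair $(R_1,D_1)\in\cR$ with
\begin{equation}
R_1=C_Z+pT_*-\tfrac12p^2(\alpha_0+\alpha_1)+O(p^3),\qquad s(D_1)=p\alpha_0+\tfrac12p\gamma_0+O(p^2).
\end{equation}
By Lemma~\ref{lem:test}(a),
\begin{equation}\label{eq:yes}
R_1+p\,s(D_1)=C_Z+pT_*-\tfrac12p^2\big(\cJ(P)-\gamma_0\big)+O(p^3)\ge\Gamma+\frac{\gamma_0p^2}{16}-O(p^3).
\end{equation}

\textbf{Choice of $D$ and $R$:} We can compute a rational $s_0>0$ such that $|s(D_1)|\le s_0p$ whenever $\TM$ halts. Define $D$ by $s(D)=s_0p$.

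Whether or not $\TM$ halts, Lemma~\ref{lem:sup} with $N=1$, $U=X$, and uniform masks gives a pair $(R_2,D_2)\in\cR$ with $R_2=C_Z$ and $s(D_2)=T_*+O(p)$. For small $p$ we have $D_2<D$, so the channel and $D$ form an instance. Also, $R_2+p\,s(D_2)=\Gamma+O(p^2)$.

If $\TM$ halts, a convex combination of the two pairs, with weight $O(p)$ on the second, has distortion exactly $D$. This weakens the lower bound in \eqref{eq:yes} by only $O(p^3)$. Together with \eqref{eq:no}, we have shown that
\begin{equation}
C(D)-(\Gamma-s_0p^2)\quad
\begin{cases}
\ \ge\gamma_0p^2/16-O(p^3)&\text{if $\TM$ halts},\\
\ \le O(p^3)&\text{otherwise}.
\end{cases}
\end{equation}
Fix $p$ so small that all earlier requirements hold and both error terms are at most $\gamma_0p^2/64$. Since $\Gamma$ is computable, we can find a rational $R$ that exceeds $\Gamma-s_0p^2$ by between $\gamma_0p^2/64$ and $\gamma_0p^2/32$. This proves Theorem~\ref{thm:main} with $\gamma_0p^2/64$ in place of $b$.

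\medskip
\textbf{Amplification:} Group $k_0$ input symbols into one. Deliver all $k_0$ copies of $Y$ and of $\tilde Z$, but keep a single state bit: the index $A$ now also selects, uniformly, the one of the $k_0$ symbols from which $V$ is generated. The new channel lies in $\mathfrak C$. For every pmf on $\cX^{k_0n}$, the mutual information and the least expected distortion are the same as for $k_0n$ uses of the old channel. Its capacity--distortion function is therefore $k_0C(D)$. Taking $k_0\ge64b/(\gamma_0p^2)$ and replacing $R$ by $k_0R$ completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion and Future Directions}
For finite memoryless bi-static ISAC with a radar that does not know the message, the strong converse holds whenever $\epsilon+\delta<1$, but no algorithm approximates the capacity--distortion function for all channels. The computable tradeoff of \cite{AWS} thus depends in an essential way on the radar's knowledge of the inputs, and the solution for degraded channels in \cite{Jiao} has no extension to all less noisy channels and distortion measures.

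Our channels have very large input and output alphabets. We do not know whether the function is computable for binary inputs, and the proof says nothing about Gaussian models. Corollary~\ref{cor} also does not exclude formulas whose auxiliary alphabets have no computable bound, although such formulas could not be evaluated in general. It would be useful to find a small explicit less noisy channel on which superposition coding is suboptimal under Hamming distortion.

\begin{thebibliography}{99}
\bibitem{KCK} M.~Kobayashi, G.~Caire, and G.~Kramer, ``Joint state sensing and communication: Optimal tradeoff for a memoryless case,'' in \emph{Proc. IEEE ISIT}, 2018.
\bibitem{AKWC} M.~Ahmadipour, M.~Kobayashi, M.~Wigger, and G.~Caire, ``An information-theoretic approach to joint sensing and communication,'' arXiv:2107.14264.
\bibitem{AWS} M.~Ahmadipour, M.~Wigger, and S.~Shamai, ``Strong converses for memoryless bi-static ISAC,'' arXiv:2303.06636.
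\bibitem{SW} T.~Sturma and M.~Wigger, ``Typicality with feedback,'' arXiv:2507.16384.
\bibitem{Jiao} T.~Jiao, K.~Wan, Z.~Wei, Y.~Geng, Y.~Li, Z.~Yang, and G.~Caire, ``Information-theoretic limits of bistatic integrated sensing and communication,'' arXiv:2306.06648.
\bibitem{Chen} J.~Chen, L.~Yu, Y.~Li, W.~Shi, Y.~Ge, and W.~Tong, ``On the fundamental limits of integrated sensing and communications under logarithmic loss,'' arXiv:2502.08502.
\bibitem{Peng} D.~Peng, L.~Yu, P.~Chen, and J.~Chen, ``On the fundamental limits of bistatic ISAC over vector channels,'' arXiv:2610.36351.
\bibitem{JiaoAB} T.~Jiao, Y.~Geng, Z.~Wei, and Z.~Yang, ``Extended AB algorithms for bistatic integrated sensing and communications systems,'' arXiv:2508.07567.
\bibitem{KM} J.~K\"orner and K.~Marton, ``Comparison of two noisy channels,'' in \emph{Topics in Information Theory}. North-Holland, 1977, pp.~411--423.
\bibitem{BCV} L.~Bowen, M.~Chapman, and T.~Vidick, ``The Aldous--Lyons conjecture II: Undecidability,'' arXiv:2501.00173.
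\bibitem{JNVWY} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen, ``$\mathsf{MIP}^*=\mathsf{RE}$,'' arXiv:2001.04383.
\bibitem{Li} C.~T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~6, 2023.
\bibitem{Quantum} ``The uncomputability of quantum capacity,'' arXiv:2612.19998.
\bibitem{Gaussian} ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.
\bibitem{KiMo} A.~Kireeva and J.-C. Mourrat, ``Breakdown of a concavity property of mutual information for non-Gaussian channels,'' arXiv:2304.05129.
\bibitem{MP} A.~Makur and Y.~Polyanskiy, ``Comparison of channels: Criteria for domination by a symmetric channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~8, 2018.
\bibitem{AGK} R.~Ahlswede, P.~G\'acs, and J.~K\"orner, ``Bounds on conditional probabilities with applications in multi-user communication,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~34, pp.~157--177, 1976.
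\bibitem{Marton} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~3, pp.~445--446, 1986.
\bibitem{KK} O.~Kosut and J.~Kliewer, ``Strong converses are just edge removal properties,'' arXiv:1706.08172.
\end{thebibliography}

\appendices
\section{Proof of Lemma~\ref{lem:trace}}\label{app:trace}

\textbf{The Cited Theorem:} A game consists of a finite set of questions, a rational pmf $\mu$ on pairs of questions, an answer length $k_q$ for each question $q$, and a predicate $\mathsf D(q,q',a,a')\in\{0,1\}$, where $a\in\{0,1\}^{k_q}$ and $a'\in\{0,1\}^{k_{q'}}$. A synchronous quantum strategy assigns to each $q$ commuting unitary involutions $\Pi_{q,1},\ldots,\Pi_{q,k_q}$ on a common finite-dimensional space. Its value is
\begin{equation}\label{eq:game}
\operatorname{win}(\Pi)=\sum_{q,q',a,a'}\mu(q,q')\,\mathsf D(q,q',a,a')\,\tr\big(P^q_aP^{q'}_{a'}\big),\qquad P^q_a=\prod_{j=1}^{k_q}\frac{\mathbf I+(-1)^{a_j}\Pi_{q,j}}2 .
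\end{equation}
Theorem~1.1 of \cite{BCV} computes from $\TM$ a game with two properties. If $\TM$ halts, there is a strategy of value $1$ in which all $\Pi_{q,j}$ are signed permutation matrices. If $\TM$ does not halt, every synchronous quantum strategy has value at most $1/2$. The perfect strategy has further properties that we do not use.

\medskip
\textbf{Removing the Relations:} Let $\mathcal G$ be the set of pairs $(q,j)$, and let $k=\max_qk_q$. Expanding \eqref{eq:game} gives $\operatorname{win}(\Pi)=\sum_wc'_w\tr\Pi_w$, with words of length at most $2k$. We use this expression for arbitrary families of signed permutation matrices. Let $\mathcal V_q$ be the set of words of length at most $2k+1$ in the letters $(q,j)$ in which every letter occurs an even number of times. Define
\begin{equation}
\val(\Pi)=\operatorname{win}(\Pi)-4k\Big(\sum_w|c'_w|\Big)\,\chi,\qquad\chi=\sum_q\sum_{w\in\mathcal V_q}(1-\tr\Pi_w).
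\end{equation}
This has the required form because $1=\tr\Pi_\emptyset$. If $\TM$ halts, the perfect strategy has $\chi=0$ and $\val(\Pi)=1$.

Now let $\TM$ not halt, and let $\Pi$ be any family. Call a standard basis vector $\mathbf e$ \emph{good for $q$} if $\Pi_w\mathbf e=\mathbf e$ for all $w\in\mathcal V_q$. The fraction of basis vectors that are not good for $q$ is at most $\chi$. For $a\in\{0,1\}^{k_q}$, let $\Pi^a=\Pi_{q,1}^{a_1}\cdots\Pi_{q,k_q}^{a_{k_q}}$. If $\mathbf e$ is good and $a'$ differs from $a$ exactly in position $j$, then
\begin{equation}
\Pi^{a'}\Pi_{q,j}\Pi^a\mathbf e=\mathbf e=\Pi^{a'}\Pi^{a'}\mathbf e,\qquad\text{and hence}\qquad\Pi_{q,j}\Pi^a\mathbf e=\Pi^{a'}\mathbf e .
\end{equation}
So the vectors $\Pi^a\mathbf e$, with $\mathbf e$ good, span an invariant coordinate subspace on which the $\Pi_{q,j}$ are commuting involutions. Redefine these matrices as the identity on the remaining coordinates, and do so for every $q$. The result is a synchronous strategy $\tilde\Pi$. Each matrix has changed in at most a fraction $\chi$ of its columns, so the normalized trace of a word of length at most $2k$ has changed by at most $4k\chi$. Hence $\val(\Pi)\le\operatorname{win}(\tilde\Pi)\le1/2$.

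\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}
We first prove the estimates with the test measures replaced by second derivatives at imaginary values of $\theta$. We then approximate these derivatives by test measures. The constants in $O(\cdot)$ are absolute in this appendix.

\medskip
\textbf{Analytic Continuation:} Let
\begin{equation}
G(\theta,\theta')=\E[(1+\theta B)(1+\theta'B')]=1+\theta m+\theta'm'+\theta\theta'\rho .
\end{equation}
The two looks have joint pmf $G(w\theta,w'\theta')/4$, and so
\begin{equation}
\iota(\theta,\theta')=\frac14\sum_{w,w'=\pm1}(G\log G)(w\theta,w'\theta')-\kappa(\theta m)-\kappa(\theta'm').
\end{equation}
The function $G$ is affine in each variable, and $G\,\partial_\theta\partial_{\theta'}G-\partial_\theta G\,\partial_{\theta'}G=K$. Thus $\partial_\theta^2(G\log G)=(\partial_\theta G)^2/G$, and the second derivative of the latter in $\theta'$ is $2K^2/G^3$. It follows that
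\begin{equation}\label{eq:fourth}
\partial_\theta^2\partial_{\theta'}^2\,\iota=\frac{K^2}2\sum_{w,w'=\pm1}G(w\theta,w'\theta')^{-3}.
\end{equation}

Let $\theta,\theta'$ be complex, of modulus at most $r<1$. The numbers $1\pm\theta$ have modulus at least $1-r$, and the angle between them is at most $2\arctan r$. The four products $(1\pm\theta)(1\pm\theta')$ therefore lie in a sector of half-angle $2\arctan r<\pi/2$. Since $G$ is a convex combination of them,
\begin{equation}
|G(\theta,\theta')|\ge(1-r)^2\cos(2\arctan r)>0 .
\end{equation}
The function $\iota$ is even in each variable and vanishes when either variable is zero. It is thus recovered by integrating \eqref{eq:fourth} twice from zero in each variable. So $\iota$ extends analytically to $|\theta|,|\theta'|<1$, and
\begin{equation}\label{eq:bound}
|\iota(\theta,\theta')|\le C_rK^2\qquad\text{for }|\theta|,|\theta'|\le r,
\end{equation}
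with a computable $C_r$ that does not depend on the pmf of $(B,B')$.

\medskip
\textbf{Ideal Functionals:} For $0\le\tau<1$, let $\mathsf L_\tau$ be the functional $\varphi\mapsto\varphi''(\mathrm i\tau)$ on even analytic functions on the unit disc. Applied to $\theta\mapsto\kappa(\theta m)$, it gives $m^2/(1+\tau^2m^2)$. The second derivative of this expression in $m$ is
\begin{equation}\label{eq:Tideal}
\frac{2-6\tau^2m^2}{(1+\tau^2m^2)^3},
\end{equation}
which equals $2$ for $\tau=0$ and always lies in $[-2,2]$. By \eqref{eq:fourth},
\begin{equation}\label{eq:Jideal}
(\mathsf L_\tau\otimes\mathsf L_{\tau'})\,\iota=K^2\operatorname{Re}\big[G_+^{-3}+G_-^{-3}\big],\qquad G_\pm=1\mp\tau\tau'\rho+\mathrm i(\tau m\pm\tau'm').
\end{equation}
Note that $|G_\pm|\ge1-\tau\tau'\ge\max\{1-\tau,1-\tau'\}$.

Fix an integer $L$, and a number $\zeta\le1/4$ such that $1/\zeta$ is an even integer. Divide the scales $\sigma=\zeta^{2j}$, $j=1,\ldots,kL$, into disjoint sets $\Sigma_1,\ldots,\Sigma_k$ of size $L$. Define
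\begin{equation}
\tilde\Delta_0=\mathsf L_0,\qquad\tilde\Delta_\ell=\frac1{\sqrt L}\sum_{\sigma\in\Sigma_\ell}(2\sigma)^{3/2}\,\mathsf L_{1-\sigma},\qquad\mathcal N_\ell=\{1/\sigma\colon\sigma\in\Sigma_\ell\}.
\end{equation}
By \eqref{eq:Tideal}, these functionals satisfy \eqref{eq:kerT} with error $O(\sqrt L\,\zeta^3)$. By \eqref{eq:Jideal}, $(\mathsf L_0\otimes\mathsf L_0)\iota=2K^2$. Two different scales $\sigma'<\sigma$, with their weights $(2\sigma)^{3/2}$ and $(2\sigma')^{3/2}$, give a term of modulus at most $16K^2(\sigma'/\sigma)^{3/2}\le16\zeta^3K^2$. A weighted scale paired with $\mathsf L_0$ obeys the same bound. For any $\ell,\ell'$, all these cross terms together contribute $O(L\zeta^3)K^2$.

\medskip
\textbf{Equal Scales:} A weighted scale $\sigma$ paired with itself gives $K^2F_\sigma$, where
\begin{equation}
F_\sigma=8\sigma^3\operatorname{Re}\big[G_+^{-3}+G_-^{-3}\big],\qquad\tau=\tau'=1-\sigma,\qquad|F_\sigma|\le16 .
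\end{equation}
We compare $F_\sigma$ with $e_{1/\sigma}$. Neither changes when $B'$ is negated, so assume $\rho\ge0$. Then $|G_-|\ge1$, and the term in $G_-$ is $O(\sigma^3)$. Put $z=1-\rho+|m|+|m'|$.

Suppose first that $z\le\zeta\sigma$. Since $|G_+-2\sigma|\le\sigma^2+z$, we have $F_\sigma=1+O(\zeta)$. Also $e_{1/\sigma}=1+O(\zeta)$.

Suppose next that $z\ge\sigma/\zeta$. We have $|m-m'|\le\E|B-B'|=1-\rho$ and $|m|+|m'|=\max\{|m+m'|,|m-m'|\}$. Hence
\begin{equation}
z\le2(1-\rho)+|m+m'|\le2\operatorname{Re}G_++2|\operatorname{Im}G_+|\le4|G_+| ,
\end{equation}
and so $F_\sigma=O(\zeta^3)$. Also $0\le e_{1/\sigma}\le\exp(-z/\sigma)\le\exp(-1/\zeta)$.

The intervals $(\zeta\sigma,\sigma/\zeta)$ are disjoint for different scales. For any given pmf of $(B,B')$, all scales but at most one therefore fall under one of the two cases. Consequently
\begin{equation}
\Big|\frac1L\sum_{\sigma\in\Sigma_\ell}F_\sigma-E_\ell\Big|\le\frac{17}L+O(\zeta).
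\end{equation}
Choose $L$ large and then $\zeta\le\eta$ small. The functionals $\tilde\Delta_\ell$ then satisfy \eqref{eq:kerT} and \eqref{eq:kerJ} with $\eta/2$ in place of $\eta$, and all elements of the sets $\mathcal N_\ell$ are even and at least $1/\eta$.

\medskip
\textbf{Approximation by Test Measures:} Fix a rational $r<1$ larger than every $\tau$ used above. Equip the even analytic functions on the unit disc with the supremum norm on $|\theta|\le r$. By Cauchy's estimates, each $\tilde\Delta_\ell$ is a bounded functional, and truncating the Taylor series at $0$ approximates it in norm by a real linear combination of finitely many derivatives $\varphi^{(2j)}(0)$. The coefficients are real because only even powers of $\mathrm i\tau$ occur.

By Cauchy's estimates again, $\varphi\mapsto\varphi^{(2j)}(0)$ is the norm limit, as $s\downarrow0$ through the rationals, of the difference quotient of order $2j$ at the points $s,2s,\ldots,(2j+1)s$. All these errors have explicit bounds. After rounding the coefficients to rationals, we can thus compute test measures $\Delta_\ell$ as close in norm to $\tilde\Delta_\ell$ as we wish.

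The functions $\theta\mapsto\partial_m^2\kappa(\theta m)=\theta^2/(1-\theta^2m^2)$ are bounded on $|\theta|\le r$, uniformly in $m\in[-1,1]$. A close enough approximation therefore gives \eqref{eq:kerT}. For \eqref{eq:kerJ}, replace the two functionals one at a time. By \eqref{eq:bound}, a close enough approximation changes the result by at most $\eta K^2/2$, for every pmf of $(B,B')$. This proves Lemma~\ref{lem:kernel}.

\end{document}
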